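\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tcolorbox}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}[1]{\mathrm{Pr}_{#1}}
\newcommand{\reach}{\text{reach }}
\newcommand{\stopat}{\text{stop at }}
\DeclareMathOperator*{\minimize}{minimize}
\newtcolorbox{titledbox}[1]{title={#1},colback=blue!5!white,colframe=blue!75!black}

\title{\bf A Short Proof of the Linear-Programming Reduction
for Sequential Testing of Binary Ensembles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A majority-vote ensemble can often be halted after a few of its votes with
little risk of changing its answer. Kalman and Moscovich showed that the best
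way to do this is given by a linear program. In this paper we give a simpler
proof of their theorem. We define the decision variables by running the
stopping strategy on smaller ensembles. The objective and the constraints of
the program then become instances of one counting identity, and the converse
direction needs no probabilistic argument. The same viewpoint lowers the cost
of writing down the program for $N$ base models from $O(N^3)$ operations to
$O(N^2)$.
\end{abstract}

\section{Introduction}

A \emph{majority-vote ensemble}, such as a random forest \citep{Breiman},
labels an input by polling $N$ binary base models. When the models are polled
in random order, a \emph{stopping strategy} may end the poll early and report
the majority so far. Both its runtime and its risk of disagreeing with the full
ensemble depend on the unknown number $n$ of positive votes, and both are
nonlinear functions of the strategy. Nevertheless, \citet[Theorem~3]{KM} proved
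that a minimax-optimal strategy can be read off from a linear program.

An example shows the idea behind our proof. Take a forest of 101 trees, and
suppose that two of the first three votes are positive. The orders
${+}{+}{-}$, ${+}{-}{+}$ and ${-}{+}{+}$ are equally likely, however the other
98 trees vote. Up to this point, therefore, any strategy behaves exactly as it
would on a forest of three trees, two of them positive. This observation is the
only probabilistic fact needed to answer the question:
\begin{quote}
\emph{Why does one linear program describe every stopping strategy, for all
values of $n$ at once?}
\end{quote}

\subsection{Our Contribution}

The proof of Kalman and Moscovich defines the decision variables as conditional
probabilities, and it rests on three probabilistic arguments: that the linear
constraints are necessary, that they are sufficient, and that the variables do
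not depend on $n$. We replace the three by one identity. Applied to the full
ensemble, it makes the runtime and the disagreement rate linear. Applied to a
small ensemble just before its last vote, it gives the constraints. We obtain
the whole theorem, for the same program and the same conversion formula, along
with its minimean and minimixed variants. No outside result is used.

Section~\ref{sec:theory} states the identity and the theorem.
Section~\ref{sec:computation} derives a sparse form of the program, and
Section~\ref{sec:discussion} compares the proof with earlier arguments. All
proofs are in Appendix~\ref{sec:proofs}.

\subsection{Related Work}

Sequential testing originates with \citet{Wald}, and \citet{Lai} studied it for
finite populations. The closest work to ours is that of \citet{KM}, to whom the
problem, the program and the theorem are due. They adapted their decision
variables from \citet{SKY}, who treat independent binary outcomes.

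The ingredients of our proof are classical. Separating a stopping probability
into a path count and a factor that carries the parameter goes back to
\citet{GMS}. It reflects the sufficiency of the number of positive votes; see
\citet{Bahadur} for sufficiency in sequential problems. Kalman and Moscovich
use this symmetry themselves, in a supplementary lemma on the worst-case value
of $n$. \citet[Lemma~4 and Theorem~5]{BBB} use a similar factorization for
Bernoulli clinical trials, followed by a change of measure and an appeal to the
theory of constrained Markov decision processes \citep{Altman}. Recovering a
strategy as a ratio of decision variables, and checking it by uniqueness of a
recursion, is standard in that theory. What we add is the definition through
small ensembles, under which the constraints are a special case of the
factorization and need no separate derivation.

\section{Theory}\label{sec:theory}

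We recall the model in Section~\ref{sec:model} and the optimization problems in
Section~\ref{sec:problems}, then state the reduction in
Section~\ref{sec:reduction}. The notation, listed in Table~\ref{tab:symbols},
follows \citet{KM} where possible.

\begin{table}[ht]
\centering
\caption{Notation.}\label{tab:symbols}
\begin{tabular}{cl}
\toprule
\bf Symbol & \bf Meaning\\
\midrule
$(i,j)$ & State with $i$ votes read, $j$ of them positive\\
$\theta_{ij}$ & Probability of stopping upon reaching $(i,j)$\\
$\PP{mk}$ & Law of a run on $m$ shuffled votes, $k$ of them positive\\
$W_{ij}$ & Event that the first $i$ votes, read or not, include exactly $j$ positives\\
$B$ & Number of votes read\\
$[\,\cdot\,]$ & $1$ if the enclosed statement holds, and $0$ otherwise\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Stopping Strategies and Their Metrics}\label{sec:model}

Fix $N\ge1$. All arrays are indexed by the states $(i,j)$ with
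$0\le j\le i\le N$. (Kalman and Moscovich pad them to square matrices with
entries that play no role.) The set $\Theta_N$ of stopping strategies consists
of the arrays $\theta$ with entries in $[0,1]$ and $\theta_{Nj}=1$ for all $j$.

The votes form a uniformly random word in $\{0,1\}^N$ with $n$ ones. A run
begins at $(0,0)$. On reaching $(i,j)$ it tosses an independent coin: with
probability $\theta_{ij}$ it stops and returns $[j>i/2]$, and otherwise it reads
the next vote. The full ensemble returns $[n>N/2]$. Let $d_{ij}(n)$ be $1$ if
these two answers differ and $0$ otherwise. The two metrics are
\begin{equation}\label{eq:metrics}
\begin{aligned}
\E[B\mid N,n,\theta]&=\sum_{i,j} i\,\PP{Nn}(\stopat(i,j)),\\
\Pr(\text{disagree}\mid N,n,\theta)&=\sum_{i,j} d_{ij}(n)\,\PP{Nn}(\stopat(i,j)).
\end{aligned}
\end{equation}

\subsection{The Optimization Problems}\label{sec:problems}

Given an allowable disagreement rate $\alpha\in[0,1]$, the task is the
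following, where $n$ ranges over $0,\dots,N$.

\begin{titledbox}{Problem: $\Theta$-Minimax}
\[
\minimize_{\theta\in\Theta_N}\ \max_n \E[B\mid N,n,\theta]
\quad\text{s.t.}\quad
\max_n\Pr(\text{disagree}\mid N,n,\theta)\le\alpha .
\]
\end{titledbox}

\noindent The linear program is posed over a polytope $\Pi$.

\begin{titledbox}{Definition of $\Pi$}
$\Pi$ is the set of triples $(p,\pi,\bar\pi)$ of arrays with entries in $[0,1]$
such that
\begin{gather}
p_{00}=1,\qquad \pi_{ij}+\bar\pi_{ij}=p_{ij},\qquad \pi_{Nj}=p_{Nj},
\label{eq:basic}\\
p_{ij}=\frac ji\,\bar\pi_{i-1,j-1}+\frac{i-j}{i}\,\bar\pi_{i-1,j}
\qquad(1\le i\le N,\ 0\le j\le i).
\label{eq:recursion}
\end{gather}
\end{titledbox}

\noindent Here and below, terms with coefficient zero are omitted. The case
$j=0$ of \eqref{eq:recursion} is absent from the original version of
\citet{KM} and appears in their revised version.
Appendix~\ref{sec:boundary} shows that the reduction fails without it.

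The hypergeometric probabilities
$\PP{Nn}(W_{ij})=\binom nj\binom{N-n}{i-j}/\binom Ni$ do not involve the
strategy. They are the coefficients in the linear forms
\begin{equation}\label{eq:forms}
E_n(\pi)=\sum_{i,j} i\,\PP{Nn}(W_{ij})\,\pi_{ij},\qquad
Q_n(\pi)=\sum_{i,j} d_{ij}(n)\,\PP{Nn}(W_{ij})\,\pi_{ij}.
\end{equation}

\begin{titledbox}{Problem: $\Pi$-Minimax}
\[
\minimize_{(p,\pi,\bar\pi)\in\Pi}\ \max_n E_n(\pi)
\quad\text{s.t.}\quad \max_n Q_n(\pi)\le\alpha .
\]
\end{titledbox}

\noindent This is a linear program: minimize $t$ subject to $E_n(\pi)\le t$ and
$Q_n(\pi)\le\alpha$ for every $n$. The \emph{minimean} variants of the two
problems replace both maxima by averages over a given distribution of $n$. The
\emph{minimixed} variants do so in the objective only.

\subsection{Reduction by Small Ensembles}\label{sec:reduction}

A strategy $\theta\in\Theta_N$ can also be run on a uniformly random word of
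length $m\le N$ with $k$ ones. If the votes run out before it stops, the run
simply ends. We write $\PP{mk}$ for the law of this run, and define
$\Phi(\theta)=(p,\pi,\bar\pi)$ by
\begin{equation}\label{eq:phi}
p_{ij}=\PP{ij}(\reach(i,j)),\qquad
\pi_{ij}=\theta_{ij}\,p_{ij},\qquad
\bar\pi_{ij}=(1-\theta_{ij})\,p_{ij}.
\end{equation}
In words, $p_{ij}$ is the probability that $\theta$ reads the whole of an
ensemble with $i$ members, $j$ of them positive. This definition does not
mention $n$. The following lemma and theorem are proved in
Appendix~\ref{sec:proofs}.

\begin{lemma}[Prefix identity]\label{lem:prefix}
Let $\theta\in\Theta_N$ and let $p$ be given by \eqref{eq:phi}. For all states
$(i,j)$ and $(m,k)$ with $i\le m$,
\[
\PP{mk}(\reach(i,j))=\PP{mk}(W_{ij})\,p_{ij}.
\]
\end{lemma}

\begin{theorem}[Kalman and Moscovich]\label{thm:main}
$\Theta$-Minimax reduces to $\Pi$-Minimax in $O(N^2)$ time. Specifically, for
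every $N$ and $\alpha$ the two problems attain the same optimal value, and the
formula
\begin{equation}\label{eq:convert}
\theta_{ij}=\begin{cases}\pi_{ij}/p_{ij},&p_{ij}>0,\\ 1,&p_{ij}=0\end{cases}
\end{equation}
turns any optimal solution of $\Pi$-Minimax into an optimal solution of
$\Theta$-Minimax. Where $p_{ij}=0$, any other value that keeps $\theta$ in
$\Theta_N$ may be used. The same holds for the minimean and minimixed variants.
\end{theorem}

\section{Computation}\label{sec:computation}

We count time in arithmetic operations. As in \citet{KM}, the bound in
Theorem~\ref{thm:main} is the cost of converting a solution, since the two
problems share the input $(N,\alpha)$. Their construction of the program itself
takes $O(N^3)$ time, because it lists the coefficients of \eqref{eq:forms}.
Keeping track of the metrics on small ensembles avoids this cost. The next
statement is a by-product and is not needed for the theorem.

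\begin{proposition}[Sparse form]\label{prop:sparse}
With auxiliary variables, $\Pi$-Minimax can be written in $O(N^2)$ time as a
linear program with $O(N^2)$ variables and constraints. Each constraint involves
at most four variables, whose coefficients are integers of absolute value at
most $N^2$.
\end{proposition}

Thus the reduction takes $O(N^2)$ time even when writing down the program is
included. We have not tested whether solvers run faster on this form.

\section{Discussion}\label{sec:discussion}

We have derived the reduction from a single counting identity. Both versions of
\citet{KM} base it on a necessity lemma and a sufficiency lemma. Compared with
the proofs in the original version, three steps are removed.
\begin{itemize}
\item Their necessity lemma obtains \eqref{eq:recursion} through a chain of
conditional probabilities, including a conditional-independence step. Here
\eqref{eq:recursion} is Lemma~\ref{lem:prefix} applied one vote before the end.
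\item Their sufficiency lemma repeats that calculation inside an induction.
Here it is enough to note that a recursion has only one solution.
\item The minimax problem needs one triple that serves every $n$, so their
conditional probabilities must also be shown not to depend on $n$. These are
conditioned on $W_{ij}$, which has probability zero when $j>n$ or $i-j>N-n$,
although $\Pi$ still constrains those entries. Definition~\eqref{eq:phi}
involves neither $n$ nor conditioning, so neither issue arises.
\end{itemize}
Their interpretation of the variables is retained: whenever $\PP{Nn}(W_{ij})>0$,
Lemma~\ref{lem:prefix} says that $p_{ij}=\PP{Nn}(\reach(i,j)\mid W_{ij})$.

Another route would be to adapt the argument of \citet{BBB} to sampling without
replacement. That would require a reference distribution with a support
condition, a change of measure, the linear-programming theorem for constrained
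Markov decision processes, and a rescaling to arrive at $\Pi$. The proof below
needs none of these.

\appendix

\section{Proofs}\label{sec:proofs}

\subsection*{Proof of Lemma~\ref{lem:prefix} (Prefix identity)}

Let $V$ be the set of words of length $i$ with $j$ ones. By symmetry, each
$v\in V$ occurs as the first $i$ votes with probability $\PP{mk}(W_{ij})/|V|$.
The run reads all of $v$ exactly when it does not stop at steps $0,\dots,i-1$,
so
\[
\PP{mk}(\reach(i,j))
=\PP{mk}(W_{ij})\cdot\frac1{|V|}\sum_{v\in V}\ \prod_{s=0}^{i-1}
\bigl(1-\theta_{s,\,v_1+\dots+v_s}\bigr).
\]
The average over $V$ does not involve $(m,k)$, and taking $(m,k)=(i,j)$ shows
that it equals $p_{ij}$. \qed

\subsection*{Proof of Theorem~\ref{thm:main}}

We show that $\Phi$ preserves both metrics and maps $\Theta_N$ onto $\Pi$.

Let $\Phi(\theta)=(p,\pi,\bar\pi)$. Lemma~\ref{lem:prefix} for the ensemble
$(N,n)$, multiplied by $\theta_{ij}$, gives
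\[
\PP{Nn}(\stopat(i,j))=\PP{Nn}(W_{ij})\,\pi_{ij}.
\]
Hence the metrics \eqref{eq:metrics} equal $E_n(\pi)$ and $Q_n(\pi)$ for every
$n$.

On the ensemble $(i,j)$ with $i\ge1$, the run reads every vote exactly when it
reaches step $i-1$ and does not stop there. So Lemma~\ref{lem:prefix} for this
ensemble gives
\[
p_{ij}=\sum_{l=0}^{i-1}\PP{ij}(W_{i-1,l})\,\bar\pi_{i-1,l}
=\frac ji\,\bar\pi_{i-1,j-1}+\frac{i-j}{i}\,\bar\pi_{i-1,j},
\]
because the last vote is positive with probability $j/i$. This is
\eqref{eq:recursion}. Conditions \eqref{eq:basic} and the bounds $[0,1]$ follow
at once from \eqref{eq:phi} and $\theta_{Nj}=1$. Thus $\Phi(\theta)\in\Pi$.

Now take any triple in $\Pi$ and define $\theta$ by \eqref{eq:convert}. Since
$0\le\pi_{ij}\le p_{ij}$ and $\pi_{Nj}=p_{Nj}$, we have $\theta\in\Theta_N$.
Moreover $\pi_{ij}=\theta_{ij}p_{ij}$ at every state, whatever values $\theta$
takes where $p_{ij}=0$. Only one point of $\Pi$ can satisfy these equations for
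a given $\theta$: we have $p_{00}=1$, each row of $p$ determines the same row of
$\pi$ and $\bar\pi$, and these determine the next row of $p$ by
\eqref{eq:recursion}. As $\Phi(\theta)$ is such a point, it is the given triple.

The two problems therefore realize exactly the same runtimes and disagreement
rates, jointly over all $n$. In each of the three variants, feasibility and the
objective depend on these numbers alone. So the optimal values agree, and
\eqref{eq:convert} sends optimal triples to optimal strategies, using at most
one division for each of the $O(N^2)$ states. An optimum exists because the
feasible part of $\Pi$ is compact and contains the image of the strategy that
never stops early. \qed

\subsection*{Proof of Proposition~\ref{prop:sparse} (Sparse form)}

For an array of costs $c$ and a state $(m,k)$, put
\[
C_{mk}=\sum_{i=0}^{m}\sum_{j=0}^{i}c_{ij}\,\PP{mk}(W_{ij})\,\pi_{ij}.
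\]
We have $\PP{mk}(W_{mj})=[j=k]$. For $i<m$, splitting on the last vote gives
\[
\PP{mk}(W_{ij})=\frac km\,\PP{m-1,k-1}(W_{ij})+\frac{m-k}{m}\,\PP{m-1,k}(W_{ij}).
\]
Hence $C$ is the unique solution of $C_{00}=c_{00}\pi_{00}$ and
\[
m\,C_{mk}=m\,c_{mk}\,\pi_{mk}+k\,C_{m-1,k-1}+(m-k)\,C_{m-1,k}
\qquad(1\le m\le N,\ 0\le k\le m).
\]
Add an array of variables obeying these equations for each of the three costs
$c_{ij}=i$, $c_{ij}=[j>i/2]$ and $c_{ij}=[j\le i/2]$. Then $E_n(\pi)$ is entry
$(N,n)$ of the first array. Likewise $Q_n(\pi)$ is entry $(N,n)$ of the second
array if $n\le N/2$, and of the third otherwise. The constraints
$E_n(\pi)\le t$ and $Q_n(\pi)\le\alpha$ now involve at most two variables each.
Once \eqref{eq:recursion} is multiplied by $i$, each of the $O(N^2)$
constraints has the stated form and takes $O(1)$ operations to write. \qed

\section{The Boundary Constraint}\label{sec:boundary}

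Suppose that \eqref{eq:recursion} is imposed only for $j\ge1$, as printed in
the original version of \citet{KM}. Take $N=3$, $\alpha=0$ and
\[
\bar\pi_{00}=\bar\pi_{11}=1,\qquad \bar\pi_{21}=\tfrac12,\qquad
\pi_{22}=1,\qquad \pi_{31}=\pi_{32}=\tfrac13,
\]
with all other entries of $\pi$ and $\bar\pi$ equal to zero and
$p=\pi+\bar\pi$. This triple satisfies the remaining constraints, every $Q_n$
vanishes, and $(E_0,E_1,E_2,E_3)=(0,1,\frac53,2)$.

The triple is optimal for the relaxed program. Indeed, at any feasible point
$Q_3=0$ forces $\pi_{00}=0$ and $Q_1=0$ forces $\pi_{11}=0$. Thus $p_{22}=1$
and $E_3=2\pi_{22}+3\bar\pi_{22}\ge2$.

However, \eqref{eq:convert} gives $\theta_{00}=0$ and $\theta_{10}=1$. When
$n=2$, this strategy stops at $(1,0)$ with probability $\frac13$ and returns the
wrong answer, so it is infeasible for $\Theta$-Minimax. The constraint
$p_{i0}=\bar\pi_{i-1,0}$ must therefore be part of the definition of $\Pi$.

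\end{document}
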